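# Nothing Short of Memorization: NP-Hardness of Overparameterized Training at Every Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that overparameterization does not make worst-case training tractable until the network is nearly large enough to memorize the data. Fix any depth $k$ and any $\varepsilon>0$. Given $m$ examples with binary labels, it is NP-hard under randomized reductions to decide whether a depth-$2$ ReLU network of size $m^{\varepsilon}$ interpolates them, or every depth-$k$ ReLU network of size $m^{1-\varepsilon}$, with arbitrary real weights, has accuracy at most $\frac12+o(1)$. The exponent $1$ is optimal. Consequently, unless $\mathsf{NP}=\mathsf{RP}$, networks with one hidden layer cannot be weakly PAC learned by ReLU networks of any fixed depth and any polynomial size. To the best of our knowledge, the literature establishes this only under cryptographic or average-case assumptions. The proof turns the recursion behind Safran's depth hierarchy into a reduction from 3SAT. For the squared loss, it extends to sigmoid, GELU and similar activations under an exponential bound on the weights.

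We also treat growing depth. Unless NP has randomized quasipolynomial-time algorithms, training remains hard at depth $2^{(\log m)^{1-\varepsilon}}$, even when a single neuron fits all but a vanishing fraction of the examples.

## 1 Introduction

Training a neural network has been known to be NP-hard since the work of Blum and Rivest [9], and many versions of this fact now exist for ReLU networks [6, 10, 11, 13, 14]. These results require the trained network, or *student*, to have essentially the architecture of the *teacher* that fits the data. In practice, a student that is hard to train is made wider and deeper. Blum and Rivest already observed that enlarging a network can remove the hardness, and Livni, Shalev-Shwartz and Shamir [20] emphasized that the classical results do not cover such overspecified students.

Enough overparameterization certainly helps. Any $m$ distinct points in $\mathbb R^d$ can be interpolated in polynomial time by a depth-$2$ network of size $\mathcal O(md)$ [10, 26]. This amounts to memorization and carries no guarantee of generalization. The range that matters for learning lies between the size of the teacher and the size of the data. This leads to the question we study:

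> *If a small, shallow network fits the data, is it still NP-hard to fit them with a network that may be deeper and polynomially larger?*

The corresponding question about size was answered long ago for automata [22] and for DNF formulas [1]. For neural networks, intractability in this range has been derived from cryptographic or average-case assumptions [12, 19, 20].

There are two obstacles to using NP-hardness instead. First, Applebaum, Barak and Xiao [3] showed that a Karp reduction establishing hardness of learning by arbitrary polynomial-size circuits would collapse the polynomial hierarchy. A proof should therefore exploit some weakness of the student. Second, few weaknesses of deep students are known. On Boolean inputs they simulate constant-depth threshold circuits. On real inputs their decision boundaries can involve exponentially many hyperplanes, which defeats arguments that treat a hypothesis as a function of a few halfspaces.

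Our main result answers the question affirmatively at every constant depth, for almost the entire range of sizes.

**Theorem 1.1 (Informal version of Theorem 3.1).** *For every fixed $k\ge2$ and $\varepsilon>0$, given $m$ examples interpolated by a depth-$2$ ReLU network of size $m^\varepsilon$, it is NP-hard under randomized reductions to find a depth-$k$ ReLU network of size $m^{1-\varepsilon}$ that classifies $51\%$ of them correctly.*

The weakness we exploit is the one behind the depth hierarchy of Safran [23]. He places tiny copies of a hard function so that every hyperplane misses almost all of them. The first layer of a small network is then affine on most copies, and nesting the construction removes one layer at a time. We make the positions of the copies depend on a 3-CNF formula. If the formula is unsatisfiable, every hyperplane misses almost all copies, and the student loses all its layers. If it is satisfiable, a satisfying assignment supplies a short list of hyperplanes, one of which passes through the sampled copy *at all scales simultaneously*. A single hidden layer then suffices.

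The reduction runs in polynomial time when $k$ is constant. Under a stronger worst-case assumption, a different placement of the copies handles almost polynomial depth and much simpler teachers.

**Theorem 1.2 (Informal version of Theorem 4.1).** *Unless NP has randomized quasipolynomial-time algorithms, the task in Theorem 1.1 has no polynomial-time algorithm even for students of depth $2^{(\log m)^{1-\varepsilon}}$. This holds even if all hidden neurons of the teacher share one weight vector, and a single ReLU fits a $1-o(1)$ fraction of the examples.*

Section 2 fixes notation. Sections 3 and 4 state the two results and explain their constructions, and Section 5 lists open problems. Complete proofs appear in the appendices.

**Remark 1.3 (Numerical scale).** The hierarchy in [23] is supported at exponential radius. In Theorem 1.1 the inputs are integers of magnitude at most $m^{2k+2}$, and the parameters of the teacher are integers of magnitude at most $2$. The problem therefore stays hard when the data are written in unary. The theorem does not, however, give hardness for Boolean inputs.

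### 1.1 Related work

**NP-hardness of training.** Goel, Klivans, Manurangsi and Reichman [14] proved that fitting a sum of $j\ge2$ ReLUs by $j$ ReLUs is NP-hard. They also proved that the optimal squared error of a single ReLU is hard to approximate. Hardness is further known for a three-ReLU architecture [10], for convolutional networks with non-overlapping patches [11], and in fixed dimension [13]. Exact training of fully connected networks is $\exists\mathbb R$-complete [6]. In each case, the architecture is part of the problem specification.

**Larger hypothesis classes.** Alekhnovich et al. [1] proved NP-hardness of learning intersections of halfspaces by larger intersections. Khot and Saket [18] ruled out weakly learning an intersection of two halfspaces by any function of constantly many halfspaces. Bhattacharyya, Ghoshal and Saket [7] ruled out weakly learning a noisy halfspace by any function of constantly many constant-degree polynomial thresholds. These hypotheses perform one round of sign tests, whereas each layer of a ReLU network performs tests that depend on the outcomes of earlier layers. Hirahara [17] proved NP-hardness of learning by arbitrary programs, with a subpolynomial gap between the sizes of the target and the hypothesis. Our result is incomparable to his: it restricts depth and permits every polynomial gap.

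**Stronger assumptions.** Assumptions about lattice problems or local pseudorandom generators imply that shallow networks are hard to learn by any efficiently evaluable hypothesis [12, 19, 20]. That conclusion is stronger than ours, but those assumptions are not known to follow from $\mathsf{NP}\ne\mathsf{RP}$.

**Sources of the technique.** The nested copies and the layer-by-layer collapse are due to Safran [23], building on the first-layer collapse of Safran, Reichman and Valiant [24]. Encoding a label by a small shift is standard in hardness proofs for halfspaces; see [7]. Our Lemma C.1 is a quantitative, real-valued form of the rank gap for pseudo-moment matrices of Guruswami, Ren and Tang [15], and we prove it directly.

Hiding a bit so that only an NP witness reveals it is the goal of witness encryption. In the generic group model, Barta, Ishai, Ostrovsky and Wu [4] base this on a gap in minimum distance. Hair and Sahai [16] base it on a gap in rank, with a Boolean factor in the rank-one case. Our two placements of the copies are real analogues of these two ideas, with the layer collapse taking the place of the idealized group. Theorem 4.1 uses a hardness theorem of Bhattiprolu, Guruswami, Lee and Ren [8].

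## 2 Preliminaries and Notation

**Conventions.** We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{0,t\}$. Logarithms are in base $2$. The tent function
$$\chi(t)=[t]_+-2[t-1]_++[t-2]_+$$
equals $1$ at $t=1$ and vanishes at every other integer.

**Neural networks.** A network of depth $k$ has hidden layers $1,\dots,k-1$, and a single output neuron forming layer $k$. The *preactivation* of a neuron is an affine function of the input and of the neurons in earlier layers. In particular, skip connections are allowed, although our teachers do not use them. A hidden neuron applies the activation, which is the ReLU unless we say otherwise. The output neuron returns its preactivation. The *size* of a network is its number of neurons plus its number of nonzero weights, so it counts parameters. Weights and biases may be any real numbers.

**Errors.** For a distribution of examples $(x,y)\in\mathbb R^d\times\{0,1\}$, define
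$$\operatorname{err}(N)=\Pr\big[\mathbf 1\{N(x)>\tfrac12\}\ne y\big],\qquad \operatorname{sq}(N)=\mathbb E\big[(N(x)-y)^2\big].$$
For a data set, we use the uniform distribution on its examples. Constant predictors always achieve $\operatorname{err}\le\frac12$ and $\operatorname{sq}\le\frac14$. A network *interpolates* the data if $\operatorname{sq}(N)=0$.

A set of $m$ examples is *$k$-hard* if, for every $W$, every depth-$k$ ReLU network $N$ of size at most $W$ satisfies
$$\operatorname{err}(N)\ge\frac12-C\sqrt{\frac{kW\log m}{m}},\qquad \operatorname{sq}(N)\ge\frac14-C\sqrt{\frac{kW\log m}{m}}.\tag{1}$$
Here $C$ is the universal constant from Lemma A.2. Up to this constant, (1) is the bound that VC theory gives for uniformly random labels.

## 3 NP-Hardness at Every Constant Depth

Our main theorem says that it is hard to tell data with a very small shallow teacher from data that a deep student cannot fit beyond the bound for random labels.

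**Theorem 3.1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. There is a randomized polynomial-time algorithm that maps a 3-CNF formula $\varphi$ on $n$ variables to $m\ge n$ examples in $\mathbb Z^d\times\{0,1\}$, with $d\le m^\varepsilon$ and all coordinates of magnitude at most $m^{2k+2}$, such that the following hold.*

1. *If $\varphi$ is satisfiable, then the examples are interpolated by a depth-$2$ ReLU network of size at most $m^\varepsilon$, whose parameters are integers of magnitude at most $2$.*
2. *If $\varphi$ is unsatisfiable, then the examples are $k$-hard with probability at least $0.99$.*

In particular, the size of the smallest depth-$k$ interpolant is hard to approximate within a factor $m^{1-2\varepsilon}$. Size $\mathcal O(md)=\mathcal O(m^{1+\varepsilon})$ is achievable in polynomial time, so the theorem identifies the exponent at which training becomes tractable.

**Corollary 3.2.** *Fix $k\ge2$ and $c\ge1$. Consider distributions on $b$-bit integer vectors in dimension $d$, with labels in $\{0,1\}$ computed exactly by a depth-$2$ ReLU network of size at most $s$. Put $L=d+s+b$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm with access to random examples runs in time $L^c$ and, for every such distribution, outputs with probability at least $2/3$ a depth-$k$ ReLU network $N$ with rational parameters satisfying*
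$$\operatorname{err}(N)\le\tfrac12-L^{-c}\qquad\text{or}\qquad\operatorname{sq}(N)\le\tfrac14-L^{-c}.$$

The argument also applies to other activations. Call $\sigma:\mathbb R\to\mathbb R$ *admissible* if there are $K\ge1$ and affine functions $\sigma_+\ne\sigma_-$ such that $\sigma$ is $K$-Lipschitz and
$$|\sigma(t)-\sigma_\pm(t)|\le K/|t|\qquad\text{whenever }\pm t\ge1.$$
The logistic function, tanh, softplus, ELU, SiLU and GELU are all admissible.

**Theorem 3.3.** *Fix an admissible $\sigma$, $k\ge2$ and $\varepsilon\in(0,1)$. Given $m$ examples, it is NP-hard under randomized reductions to distinguish the following cases for networks with activation $\sigma$.*

1. *Some depth-$2$ network of size at most $m^\varepsilon$, with parameters bounded by $m^3$, has $\operatorname{sq}\le1/m$.*
2. *Every depth-$k$ network of size at most $m^{1-\varepsilon}$, with parameters bounded by $2^{m^{\varepsilon/4}}$, has $\operatorname{sq}\ge\frac14-m^{-\varepsilon/3}$.*

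**Relation to the Applebaum–Barak–Xiao barrier.** The barrier of [3] concerns hardness against all polynomial-size circuits, and our examples are easy for such circuits. In Theorem 3.1 the label is the parity of one input coordinate. By composing sawtooth maps as in [25], even a ReLU network of size $m^\varepsilon$ and depth $\mathcal O(k/\varepsilon)$ can read it. The order of the quantifiers is therefore essential: the depth is fixed first, and the data are built against that depth. For every fixed depth, there are data with a shallow teacher on which training at that depth is hard.

### 3.1 Construction and proof technique

An example has a uniformly random label $y$ and an input of the form
$$x=y\,e+\sum_{j=1}^{T}B^jq_j,\tag{2}$$
where $e$ is a fixed vector, $B$ is a large integer, and the *digits* $q_j\in\mathbb Z^d$ are independent random vectors. The leading digit selects one of many small, well-separated regions, the next digit selects a subregion, and so on. In this section $T=k$.

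**Step 1: Removing one layer per digit.** Suppose that each digit is unlikely to fall near any prescribed hyperplane. After we reveal $q_T$, the first-layer neurons probably keep their signs throughout the selected region. The preactivations of the second layer are then affine on that region, and they do not depend on the unrevealed digits. Hence $q_{T-1}$ fixes their signs in turn. After $k$ digits the prediction itself is fixed, and it carries no information about $y$. This is Proposition A.1.

**Step 2: Drawing digits from a formula.** We identify a vector with the coefficients of a low-degree multilinear polynomial in the variables of $\varphi$. A digit is built from blocks of the form
$$(u-s)\,v+g.$$
Here $u$ and $v$ are random polynomials, $s$ is an integer, and $g$ is a random combination of conjunctions that violate a clause.

Suppose that $\varphi$ is unsatisfiable. Lemma C.1 shows that a nonzero linear functional $w$ is either large on a violating conjunction, or defines a bilinear form $(u,v)\mapsto w(uv)$ of rank at least $R$. The constant $R$ can be as large as we wish. In both cases, the value of $w$ on the block is spread out. If the coefficients of $u$ range over $[P]$, then the block falls near any given hyperplane with probability at most $2P^{-R}$.

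**Step 3: Cancelling all digits with one layer.** Suppose that $z^*$ satisfies $\varphi$. Evaluation at $z^*$ is a linear functional, and it sends the block to $(u(z^*)-s)\,v(z^*)$. This vanishes when $s=u(z^*)$, a number in $[P^2]$. The reduction does not know this number, so it includes one block for each of the $P^{2k}$ sequences of guesses for the $k$ digits. In exactly one block, evaluation at $z^*$ cancels every digit and leaves $y$. Applying $\chi$ to each block and summing gives the teacher, which is a convolutional network with a single $0/1$ filter.

The teacher has size $P^{\mathcal O(k)}$, whereas a student needs size about $P^R$. Taking $R$ much larger than $k$ proves the theorem.

## 4 Hardness at Almost Polynomial Depth

The $P^{2k}$ blocks above make the teacher grow exponentially with the depth of the student. Our second construction avoids this cost.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. There is $c>0$ for which the conclusion below holds in each of the following settings:*

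- *$k=\lfloor 2^{(\log m)^{1-\varepsilon}}\rfloor$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(2^{\log^{\mathcal O(1)}n})$;*
- *$k=\lfloor m^{c/\log\log m}\rfloor$, assuming $\mathsf{NP}\not\subseteq\bigcap_{\delta>0}\mathsf{BPTIME}(2^{n^\delta})$.*

*No randomized polynomial-time algorithm, given $m$ examples in $\mathbb Z^d\times\{0,1\}$ with $d\le m^\varepsilon$, distinguishes the following cases.*

1. *Some neuron $x\mapsto[\langle w,x\rangle]_+$ takes values in $\{0,1\}$ on the data and equals the label on all but a $1/k$ fraction of the examples. Moreover, the data are interpolated by a depth-$2$ ReLU network of size at most $m^\varepsilon$ whose hidden neurons share one weight vector.*
2. *The examples are $k$-hard.*

Since $k=m^{o(1)}$, the second case leaves every depth-$k$ student of size $m^{1-\varepsilon}$ with accuracy at most $\frac12+o(1)$. Thus a slightly noisy neuron or halfspace cannot be fitted even weakly by such networks. In contrast to Theorem 3.1, the inputs here have polynomially many bits per coordinate.

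### 4.1 Construction and proof technique

We reduce from finding a sparse vector in the column space of a matrix with rows $a_1,\dots,a_n$. A digit is, up to sign, the sum of a small random subset of the rows. If the column space has no sparse nonzero vector, then every linear functional is nonzero on many rows. A digit therefore avoids any given hyperplane with constant probability, and $\mathcal O(\log m)$ digits remove one layer of the student.

Now suppose that the column space contains a vector that is sparser by a factor $\gamma$. The corresponding functional cancels each digit with probability at least $1-1/\gamma$. When $k\log m$ is much smaller than $\gamma$, it usually cancels all digits, and one neuron recovers the label. The few digits that survive produce a short list of possible offsets, and one tent for each offset gives exact interpolation.

## 5 Conclusions and Future Work

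At every constant depth, fitting data that have a small shallow teacher remains NP-hard until the size of the student reaches $m^{1-o(1)}$. The proof uses a depth lower bound as the soundness analysis of a reduction, by making its geometric hypothesis hold exactly when a formula is unsatisfiable.

We have not proved NP-hardness for growing depth. The proof of Theorem 4.1 converts a gap $\gamma$ for sparse vectors into hardness at depth $\gamma^{\Omega(\varepsilon)}$, so NP-hardness of a polynomial gap in Theorem B.1 would reach polynomial depth. It also remains open whether Theorem 3.1 holds for Boolean inputs, where nested scales are unavailable, and whether the bound on the weights in Theorem 3.3 can be removed.

## A Collapsing a network with random digits

Let $0<\kappa\le1$. A random vector $q\in\mathbb Z^d$ is *$(\kappa,\delta)$-evasive* if
$$\Pr\big[|\langle w,q\rangle+b|<\kappa\big]\le\delta\qquad\text{for all }b\in\mathbb R\text{ and all }w\in\mathbb R^d\text{ with }\|w\|_\infty=1.$$
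This property plays the role of general position in [23].

**Proposition A.1 (Layer collapse).** *Let $T=kt$, and let $q_1,\dots,q_T$ be independent and $(\kappa,\delta)$-evasive. Suppose that $e$ and all the $q_j$ have $\ell_1$ norm at most $Q$, where $Q\ge1$, and let $B\ge4Q/\kappa$. Draw $y\in\{0,1\}$ uniformly and independently, and define $x$ by (2). Then every depth-$k$ ReLU network $N$ with at most $W$ neurons has*
$$\operatorname{err}(N)\ge\tfrac12-\tfrac12W\delta^t.$$

*Proof.* For $j=1,\dots,T+1$, define
$$c_j=\sum_{i=j}^TB^iq_i,\qquad \Omega_j=\Big\{x':\|x'-c_j\|_1\le Q\sum_{i=0}^{j-1}B^i\Big\}.$$
The triangle inequality gives $\Omega_j\subseteq\Omega_{j+1}$. The set $\Omega_1$ contains both possible inputs, $c_1$ and $c_1+e$. Put $\rho=2Q/(\kappa B)\le\frac12$. The radius of $\Omega_j$ is at most $2QB^{j-1}=\rho\kappa B^j$.

Call an affine function $\ell$ *stable at level $j$* if
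$$|\ell(x')-\ell(c_j)|\le\rho\,|\ell(c_j)|\qquad\text{for all }x'\in\Omega_j.$$
A stable function has constant sign (positive, negative or zero) on $\Omega_j$. We claim that if $\ell$ is determined by $q_{j+1},\dots,q_T$, then
$$\Pr[\ell\text{ is not stable at level }j\mid q_{j+1},\dots,q_T]\le\delta.\tag{3}$$
Constant functions are stable, so suppose that $\ell$ has gradient $w\ne0$. We have $\ell(c_j)=\ell(c_{j+1})+B^j\langle w,q_j\rangle$. By evasiveness, $|\ell(c_j)|\ge\kappa B^j\|w\|_\infty$ with conditional probability at least $1-\delta$. On $\Omega_j$ we always have $|\ell(x')-\ell(c_j)|\le\rho\kappa B^j\|w\|_\infty$. This proves (3).

Subtract $\frac12$ from the output bias, so that the prediction is determined by the sign of the last preactivation. Set $j_i=T+1-it$. Let $E_i$ be the event that every preactivation in layers $1,\dots,i$ has constant sign on $\Omega_{j_i}$. This event depends only on the digits of index at least $j_i$, and $E_0$ always holds.

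Condition on digits of index at least $j_{i-1}$ for which $E_{i-1}$ holds. On $\Omega_{j_{i-1}}$, each neuron in an earlier layer than $i$ either is identically zero or equals its preactivation. Hence each preactivation in layer $i$ agrees there with an affine function that is determined by the conditioning. Applying (3) to the next $t$ digits in turn, this function is unstable at all $t$ levels with probability at most $\delta^t$. If it is stable at one of them, then its sign is constant on $\Omega_{j_i}$. A union bound over the neurons of all layers gives $\Pr[E_k]\ge1-W\delta^t$.

On $E_k$, the network makes the same prediction at $c_1$ and $c_1+e$. Since $y$ is independent of the digits, its conditional error is $\frac12$. ∎

**Lemma A.2 (From a distribution to a data set).** *There is a universal constant $C\ge1$ with the following property. Let $d\le m$ and $m\ge2$. Suppose that, under some distribution, every depth-$k$ ReLU network of size $W$ has $\operatorname{err}\ge\frac12-W/m$, for every $W$. Then $m$ independent examples satisfy (1), for all $W$ and $N$, with probability at least $0.99$.*

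*Proof.* The bounds are vacuous for $W>m$. We use two standard results.

- The classifiers defined by a fixed ReLU architecture with $k$ layers and at most $W$ parameters, with skip connections allowed, have VC dimension $\mathcal O(kW\log(W+1))$ [5].
- For a class of VC dimension $V$, with probability at least $1-\beta$, all empirical errors are within $\mathcal O\big(\sqrt{(V+\log(1/\beta))/m}\big)$ of the true errors [2].

For $W\le m$ there are at most $m^{C_1W}$ architectures of size $W$, where $C_1$ is universal. Use $\beta=m^{-(C_1+1)W}/100$ for each of them. The failure probabilities sum to at most $0.01$. Since $W/m\le\sqrt{W/m}$, we obtain the first bound in (1). Write it as $\operatorname{err}(N)\ge\frac12-\eta$.

For the second bound, let $\bar N$ be $N$ clipped to $[0,1]$. Shifting the output bias does not change the size, so on the data set
$$\mathbb E|\bar N(x)-y|=\int_0^1\Pr\big[\mathbf 1\{N(x)>\theta\}\ne y\big]\,d\theta\ge\tfrac12-\eta.$$
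Clipping does not increase the squared error. Jensen's inequality now gives $\operatorname{sq}(N)\ge[\frac12-\eta]_+^2\ge\frac14-\eta$. ∎

## B Proof of Theorem 4.1

We use the following result, with the subspace presented by an integer basis.

**Theorem B.1 ([8, Theorem 1.1]).** *Given $A\in\mathbb Z^{n\times d}$ of rank $d$ and a positive integer $s$, no randomized polynomial-time algorithm distinguishes the following cases.*

- *(YES) For some $w^*$, the vector $Aw^*$ lies in $\{0,1\}^n$ and has between $1$ and $s$ ones.*
- *(NO) For every $w\ne0$, the vector $Aw$ has at least $\gamma s$ nonzero entries.*

*Under the first assumption of Theorem 4.1, this holds with $\gamma=2^{(\log n)^{1-\varepsilon'}}$ for any fixed $\varepsilon'>0$. Under the second, it holds with $\gamma=n^{c_0/\log\log n}$ for some $c_0>0$.*

*Proof of Theorem 4.1.* Take $\varepsilon'=\varepsilon/2$, round $\gamma$ down to an integer, and assume that $n$ is large. Set
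$$m=n^{\lceil4/\varepsilon\rceil},\qquad t=2\lceil\log m\rceil,\qquad T=kt.$$
In both settings, choosing $c$ small enough in the second, we have $k\le\gamma^{\varepsilon/20}$. Since $\gamma$ grows faster than any power of $\log m$, it follows that $T+1\le\gamma^{\varepsilon/16}$. Also $d\le n\le m^{\varepsilon/4}$.

Let $a_1,\dots,a_n$ be the rows of $A$, and let $a_{\max}$ be the largest magnitude of an entry. Define
$$e=\sum_ia_i,\qquad Q=n+\sum_i\|a_i\|_1,\qquad\kappa=\tfrac12(da_{\max})^{-d},\qquad B=4Q/\kappa.$$
Let $p$ be the power of two in $[\frac1{\gamma s},\frac2{\gamma s})$. To draw a digit, put each $i\in[n]$ in a set $I$ independently with probability $p$, draw independent fair bits $\xi_i$, and set
$$q=-\sum_{i\in I}\xi_ia_i.$$
The reduction outputs $m$ independent examples of the form (2). It runs in polynomial time.

**The NO case.** Fix $w$ with $\|w\|_\infty=1$, and call $i$ *heavy* if $|\langle w,a_i\rangle|\ge2\kappa$. We claim that at least $\gamma s$ indices are heavy.

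Suppose not. Then the remaining rows span $\mathbb R^d$, because a nonzero vector orthogonal to all of them would violate the NO condition. Choose $d$ of these rows forming a nonsingular matrix $A'$. Since $|\det A'|\ge1$, Cramer's rule gives
$$1=\|w\|_\infty\le d!\,a_{\max}^{d-1}\|A'w\|_\infty<(da_{\max})^d\cdot2\kappa=1,$$
a contradiction.

The set $I$ therefore contains a heavy index with probability at least $1-(1-p)^{\gamma s}>0.6$. Condition on such an $I$ and on all bits except that of one heavy index. The two possible values of $\langle w,q\rangle+b$ are at least $2\kappa$ apart, so at most one lies in $(-\kappa,\kappa)$. Thus $q$ is $(\kappa,0.7)$-evasive. Since $0.7^t\le1/m$, Proposition A.1 and Lemma A.2 show that the examples are $k$-hard with probability at least $0.99$.

**The YES case.** Let $s'$ be the number of ones in $Aw^*$, so that $1\le s'<B$. Put $\nu_j=-\langle w^*,q_j\rangle$. Each $\nu_j$ is a nonnegative integer, and
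$$\langle w^*,x\rangle=s'y-\sum_{j=1}^TB^j\nu_j.\tag{4}$$
The sum $\nu=\sum_j\nu_j$ is binomial with $Ts'$ trials and success probability $p/2\le1/(\gamma s)$. A union bound over sets of trials gives
$$\Pr[\nu\ge i]\le(T/\gamma)^i\le\gamma^{-15i/16}\qquad\text{for all integers }i\ge1.\tag{5}$$

By (4), the neuron $[\langle w^*/s',x\rangle]_+$ equals $y$ when $\nu=0$, and equals $0$ otherwise. By (5) and Markov's inequality, with probability $1-o(1)$ it is wrong on at most a $\gamma^{-1/2}\le1/k$ fraction of the examples.

For interpolation, let $J=\lfloor4\log m/\log\gamma\rfloor$. By (5), $\Pr[\nu>J]\le m^{-2}$, so all examples have $\nu\le J$ with probability at least $1-1/m$. Let $Z$ be the set of values of $\sum_jB^j\nu'_j$ over nonnegative integer vectors $\nu'$ with sum at most $J$. Then $|Z|\le(T+1)^J\le m^{\varepsilon/4}$. Define
$$f(x)=\sum_{\zeta\in Z}\chi\big(\langle w^*,x\rangle+\zeta-s'+1\big).$$
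On an example, every argument of $\chi$ is an integer. It equals $1$ exactly when
$$\zeta-\sum_jB^j\nu_j=s'(1-y).$$
The left side is a multiple of $B$, and $0<s'<B$. So equality holds exactly when $y=1$ and $\zeta=\sum_jB^j\nu_j$. Hence $f(x)=y$ whenever $\nu\le J$.

All hidden neurons of $f$ have weight vector $w^*$, and its size is at most $3|Z|(d+2)+1\le m^\varepsilon$. An algorithm distinguishing the two cases of Theorem 4.1 would therefore contradict Theorem B.1. ∎

## C Proofs for Section 3

Fix an integer $r\ge1$, and set
$$R=2^r,\qquad h=5r,\qquad\lambda=\frac1{2R},\qquad\kappa_0=\lambda^{2h}20^{-r}.$$

We regard polynomials as functions of $z\in\{0,1\}^n$, so products are reduced using $z_i^2=z_i$. A polynomial of degree at most $2h$ is identified with its coefficient vector in the basis $z_S=\prod_{i\in S}z_i$, $|S|\le2h$. This vector lies in $\mathbb R^D$, where $D\le(n+1)^{2h}$. For $w\in\mathbb R^D$ and such a polynomial $f$, we write $w(f)=\langle w,f\rangle$.

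A *term* is a product of literals $z_i$ or $1-z_i$ on distinct variables. The empty term is $1$. Let $\mathcal T$ be the set of terms with at most $h$ literals. Let $\mathcal F\subseteq\mathcal T$ consist of the terms that contain the negations of all literals of some clause of $\varphi$. Every term in $\mathcal F$ vanishes at every satisfying assignment.

**Lemma C.1 (A quantitative rank gap).** *Suppose that $\varphi$ is unsatisfiable and $\|w\|_\infty=1$. Then at least one of the following holds.*

1. *Some $\tau\in\mathcal F$ has $|w(\tau)|\ge\kappa_0$.*
2. *There are distinct $\alpha_1,\dots,\alpha_R\in\mathcal T$, and $\beta_1,\dots,\beta_R\in\mathcal T$, such that the matrix $M_{li}=w(\alpha_i\beta_l)$ satisfies $\|M\xi\|_\infty\ge\kappa_0\|\xi\|_\infty$ for all $\xi\in\mathbb R^R$.*

*Proof.* Assume that the first alternative fails. Choose $S$ to maximize $|w(z_S)|\lambda^{|S|}$ among sets of size at most $2h$. Since some coordinate of $w$ has magnitude $1$, maximality gives
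$$|w(z_S)|\ge\lambda^{2h},\qquad |w(z_{S'})|\le\lambda|w(z_S)|\quad\text{for all }S'\subsetneq S.\tag{6}$$

**Case 1: $|S|\ge2r$.** Since $\binom{2r}{r}\ge R$, there are distinct subsets $A_1,\dots,A_R$ of $S$, each of size $\lfloor|S|/2\rfloor$. Put $\alpha_i=z_{A_i}$ and $\beta_l=z_{S\setminus A_l}$. Both have at most $h$ literals. Their product is $z_S$ if $i=l$. Otherwise it is the monomial of a proper subset of $S$, because $A_l\not\subseteq A_i$. Considering a coordinate of $\xi$ of largest magnitude and using (6), we get
$$\|M\xi\|_\infty\ge(1-R\lambda)\,|w(z_S)|\,\|\xi\|_\infty\ge\kappa_0\|\xi\|_\infty.$$

**Case 2: $|S|<2r$.** We first show that a term can be split. Let $\alpha$ be a term with at most $h-3$ literals and $|w(\alpha)|\ge20\kappa_0$. We claim that there are two terms, each extending $\alpha$ by at most three literals, whose product is zero and on which $|w|$ is at least $|w(\alpha)|/20$.

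Write $\mu(f)=w(\alpha f)/w(\alpha)$. For a clause $\Gamma$, consider the at most eight terms $\tau$ that assign values to exactly its variables. They sum to $1$, so the numbers $\mu(\tau)$ sum to $1$. If two of these numbers have magnitude at least $1/20$, then the corresponding products $\alpha\tau$ are nonzero, and they are the required terms.

Suppose that this happens for no clause. Then each clause $\Gamma$ has exactly one assignment $\tau_\Gamma$ with $|\mu(\tau_\Gamma)|\ge1/20$. If $\tau_\Gamma$ sets $z_i=b$, then $\mathbf 1\{z_i\ne b\}$ is a sum of at most four of the other assignments. Hence
$$\mu(\mathbf 1\{z_i=b\})\ge1-\tfrac4{20}>\tfrac12.$$
For a given $i$, this inequality can hold for only one value of $b$, because the two values of $\mu$ sum to $1$. The assignments $\tau_\Gamma$ therefore agree on shared variables, and they extend to a global assignment. That assignment violates some clause $\Gamma$. For this clause, $\alpha\tau_\Gamma\in\mathcal F$ and $|w(\alpha\tau_\Gamma)|\ge|w(\alpha)|/20\ge\kappa_0$. This contradicts our assumption and proves the claim.

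Now start from $z_S$ and split every current term, for $r$ rounds. After $i$ rounds, each term has at most $2r+3i$ literals, and $|w|$ is at least $\lambda^{2h}20^{-i}$ on it. So the claim applies whenever $i<r$. We obtain terms $\alpha_1,\dots,\alpha_R\in\mathcal T$ with pairwise products zero and $|w(\alpha_i)|\ge\kappa_0$. Take $\beta_i=\alpha_i$. Since $\alpha_i^2=\alpha_i$, the matrix $M$ is diagonal, with diagonal entries of magnitude at least $\kappa_0$. ∎

*Proof of Theorem 3.1.* Choose $r$ so that $R\ge(2k+4)/\varepsilon$. By adding unused variables, we may assume that $n$ is large in terms of $k$ and $\varepsilon$. Let $P$ be the least power of two that is at least $(2n+2)^{2h}$, and set
$$m=P^R,\qquad\kappa=\kappa_0/4.$$
Since $|\mathcal T|\le(2n+1)^h$, we have
$$D\le P,\qquad2^h|\mathcal T|\le P,\qquad P^{2k+4}\le m^\varepsilon.$$

**The examples.** An input consists of blocks $x^{(s)}\in\mathbb Z^D$, indexed by $s=(s_1,\dots,s_k)\in[P^2]^k$. Thus $d=P^{2k}D\le m^\varepsilon$. For every $j\in[k]$ and every $s$, draw
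$$u_j=\sum_{\alpha\in\mathcal T}u_{j,\alpha}\,\alpha,\qquad v_{j,s}=\sum_{\beta\in\mathcal T}v_{j,s,\beta}\,\beta,\qquad g_{j,s}=\sum_{\tau\in\mathcal F}g_{j,s,\tau}\,\tau.$$
All coefficients are independent. Those of $u_j$ are uniform in $[P]$, and the others are uniform in $[m]$. Note that $u_j$ is shared by all blocks. Define the digit $q_j$ by
$$q_j^{(s)}=(u_j-s_j)\,v_{j,s}+g_{j,s}.$$
Let $e$ have the constant polynomial $1$ in every block.

The coefficient vector of a term in $\mathcal T$ has $\ell_1$ norm at most $2^h$, and this norm is submultiplicative. Hence $\|u_j-s_j\|_1\le2P^2$, while $\|v_{j,s}\|_1$ and $\|g_{j,s}\|_1$ are at most $Pm$. It follows that $e$ and all digits have $\ell_1$ norm at most
$$Q=3P^{2k+3}m.$$

Let $B$ be the least power of two that is at least $4Q/\kappa$. For large $n$, we have $B\le P^{2k+4}m\le m^2$. The reduction outputs $m$ independent examples of the form (2), with $T=k$. Their coordinates have magnitude at most $2QB^k\le B^{k+1}\le m^{2k+2}$. Since $k$, $h$ and $R$ are constants, the running time is polynomial.

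**The satisfiable case.** Let $z^*$ satisfy $\varphi$, and let $w^*=(z^*_S)_{|S|\le2h}\in\{0,1\}^D$. The functional $w^*$ is evaluation at $z^*$. Since $g_{j,s}(z^*)=0$,
$$\langle w^*,x^{(s)}\rangle=y+\sum_{j=1}^kB^ja_{j,s},\qquad a_{j,s}=\big(u_j(z^*)-s_j\big)\,v_{j,s}(z^*).$$
The $a_{j,s}$ are integers of magnitude at most $Q<B$. Because $\mathcal T$ contains the empty term, we have $v_{j,s}(z^*)\ge1$ and $u_j(z^*)\in[P^2]$.

In the block $s=(u_1(z^*),\dots,u_k(z^*))$, all the $a_{j,s}$ vanish, so $\langle w^*,x^{(s)}\rangle=y$. In any other block, let $j$ be the least index with $a_{j,s}\ne0$. The sum $\sum_iB^ia_{i,s}$ is then divisible by $B$ but not by $B^{j+1}$. So $\langle w^*,x^{(s)}\rangle$ differs from $y$ by a nonzero multiple of $B$, and it is an integer other than $1$. Consequently,
$$f(x)=\sum_{s\in[P^2]^k}\chi\big(\langle w^*,x^{(s)}\rangle\big)\tag{7}$$
equals $y$ on every possible example. This is a depth-$2$ network with integer parameters of magnitude at most $2$. Its size is at most $3P^{2k}(D+2)+1\le m^\varepsilon$.

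**The unsatisfiable case.** We show that each $q_j$ is $(\kappa,2/m)$-evasive. Fix $b\in\mathbb R$ and a vector $\widetilde w\in\mathbb R^d$ with $\|\widetilde w\|_\infty=1$. Choose a block $s$ in which $w=\widetilde w^{(s)}$ has $\|w\|_\infty=1$, and apply Lemma C.1 to $w$. We use the fact that an arithmetic progression with step at least $2\kappa$ has at most one point in $(-\kappa,\kappa)$.

Under the first alternative, condition on all coefficients except $g_{j,s,\tau}$. Then $\langle\widetilde w,q_j\rangle+b$ is uniform on a progression of length $m$ and step at least $\kappa_0$. It lies in $(-\kappa,\kappa)$ with probability at most $1/m$.

Under the second alternative, consider the vector
$$\psi=\Big(w\big((u_j-s_j)\beta_l\big)\Big)_{l\in[R]}.$$
Condition on the coefficients of $u_j$ other than those of $\alpha_1,\dots,\alpha_R$. Two distinct choices of the remaining coefficients differ by a nonzero integer vector $\xi$. The resulting vectors $\psi$ differ by $M\xi$, which has $\ell_\infty$ norm at least $\kappa_0$. So at most one of the $P^R=m$ choices gives $\|\psi\|_\infty<\kappa_0/2$.

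Thus, except with probability $1/m$, some $l$ has $|\psi_l|\ge\kappa_0/2=2\kappa$. Fix such a $u_j$ and $l$, and condition on all other coefficients except $v_{j,s,\beta_l}$. This coefficient occurs only in block $s$, and it enters $\langle\widetilde w,q_j\rangle+b$ multiplied by $\psi_l$. The conditional probability of landing in $(-\kappa,\kappa)$ is again at most $1/m$. This proves evasiveness.

Proposition A.1, with $t=1$ and $\delta=2/m$, gives $\operatorname{err}(N)\ge\frac12-W/m$ for every depth-$k$ network of size $W$. Lemma A.2 completes the proof. ∎

*Proof of Corollary 3.2.* We follow the standard passage from consistency to learning [21]. Apply Theorem 3.1 with $\varepsilon=1/(8c)$, and run the supposed learner on the uniform distribution over the resulting examples. We may take $d,s,b\le m^\varepsilon$, so $L^c\le m^{1/4}$ for large $m$. Stop the learner after $m^{1/4}$ steps. Accept if it has produced a depth-$k$ network with $\operatorname{err}\le\frac12-m^{-1/4}$ or $\operatorname{sq}\le\frac14-m^{-1/4}$ on the data. This condition can be checked in polynomial time.

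A satisfiable formula is accepted with probability at least $2/3$. Any network that the learner produces has size $W=\mathcal O(m^{1/4})$, and for such $W$ the square-root term in (1) is $o(m^{-1/4})$. An unsatisfiable formula is therefore accepted with probability at most $0.01$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ by the self-reducibility of 3SAT. ∎

*Proof of Theorem 3.3.* Constants in this proof may depend on $\sigma$, $k$ and $\varepsilon$, and $m$ is assumed large. Put $\Lambda=2^{m^{\varepsilon/4}}$. Use the reduction of Theorem 3.1, but increase $B$ to a power of two of magnitude $\Lambda^{\mathcal O(1)}$ for which
$$\rho=\frac{2Q}{\kappa B}\le\Lambda^{-4k-2}.$$
The running time remains polynomial. The evasiveness of the digits and the correctness of (7) are unaffected.

**The satisfiable case.** Write $\sigma_+(t)-\sigma_-(t)=at+b$, and let $H=m^2$. If $a\ne0$, then $\sigma(t)-\sigma_-(t)-a[t]_+$ is bounded. Second differences cancel affine functions, so
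$$\frac{\sigma(Ht)-2\sigma(H(t-1))+\sigma(H(t-2))}{aH}=\chi(t)+\mathcal O(1/H).$$
If $a=0$, then $b\ne0$, and for all integers $t$,
$$\frac{\sigma(H(t-\frac12))-\sigma(H(t-\frac32))-\big(\sigma_-(H)-\sigma_-(0)\big)}{b}=\chi(t)+\mathcal O(1/H).$$
Substitute the appropriate expression into (7). The resulting network has size at most $m^\varepsilon$ and parameters bounded by $m^3$. Its error on each example is $\mathcal O(m^{\varepsilon-2})$, so $\operatorname{sq}\le1/m$.

**The unsatisfiable case.** We use the notation of Proposition A.1. If $\ell$ is stable at level $j$, then $\sigma\circ\ell$ is within $2K\sqrt\rho$ of an affine function on $\Omega_j$. Indeed, if $|\ell(c_j)|\le\rho^{-1/2}$, then the constant $\sigma(\ell(c_j))$ works by the Lipschitz bound. Otherwise, $\ell$ has constant sign and magnitude at least $\rho^{-1/2}/2$ on $\Omega_j$, and one of $\sigma_\pm\circ\ell$ works.

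Fix a depth-$k$ network $N$ of size $W\le m^{1-\varepsilon}$ with parameters bounded by $\Lambda$. We replace its neurons by affine surrogates, one layer at a time. For a neuron in layer $i$, substitute the surrogates of earlier neurons into its preactivation. This gives an affine function $\ell$ determined by the digits of index greater than $k+1-i$. By (3), it is stable at level $k+1-i$ except with probability $2/m$. If the neuron is hidden and $\ell$ is stable, its surrogate is the affine approximation to $\sigma\circ\ell$ given above. Stability holds for all neurons with probability at least $1-2m^{-\varepsilon}$.

On this event, let $\Delta_i$ be the largest difference on $\Omega_1$ between a hidden neuron in the first $i$ layers and its surrogate. Then
$$\Delta_0=0,\qquad\Delta_i\le Km\Lambda\,\Delta_{i-1}+2K\sqrt\rho.$$
Since $2Km\Lambda\le\Lambda^2$, induction gives $\Delta_i\le\Lambda^{2i}\sqrt\rho$. Hence, on $\Omega_1$, the output $N$ is within $\Lambda^{2k}\sqrt\rho\le1/\Lambda$ of an affine function $\ell$ that is stable at level $1$.

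After clipping to $[0,1]$, the values $\ell(c_1)$ and $\ell(c_1+e)$ differ by at most $2\rho$. This follows directly from stability when $|\ell(c_1)|\le2$, and otherwise the clipped values coincide. The clipped network $\bar N$ therefore satisfies $|\bar N(c_1+e)-\bar N(c_1)|\le1/m$, which gives
$$\tfrac12\bar N(c_1)^2+\tfrac12\big(1-\bar N(c_1+e)\big)^2\ge\tfrac14\big(1-\tfrac1m\big)^2.$$
Averaging over the digits, the expected squared error of $\bar N$ is at least $\frac14-m^{-\varepsilon}$.

It remains to pass to the data set. Inputs and neuron values are bounded by $\Lambda^{\mathcal O(1)}$, so the output is $\Lambda^{\mathcal O(1)}$-Lipschitz in the parameters. Rounding the parameters toward zero, to a grid of spacing $\Lambda^{-\mathcal O(1)}$, changes every output by at most $1/m$. Counting all architectures, there are $\Lambda^{\mathcal O(m^{1-\varepsilon})}$ rounded networks. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the clipped squared error of each of them on the data is within
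$$\mathcal O\Big(\sqrt{m^{-\varepsilon}\log\Lambda}\Big)=\mathcal O(m^{-3\varepsilon/8})$$
of its expectation. Thus every network in the class satisfies
$$\operatorname{sq}(N)\ge\operatorname{sq}(\bar N)\ge\tfrac14-m^{-\varepsilon}-\tfrac2m-\mathcal O(m^{-3\varepsilon/8})\ge\tfrac14-m^{-\varepsilon/3}.\qquad∎$$
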